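\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\dv}{d_\mathrm{v}}
\newcommand{\dc}{d_\mathrm{c}}
\newcommand{\Pf}{P_\mathrm{f}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Mo}{\mathsf{M}}
\newcommand{\Lo}{\mathsf{L}}
\newcommand{\Pm}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\osc}{osc}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\newtheorem{ass}{Assumption}

\begin{document}
\title{A Finite-Length Threshold for Elementary Trapping Sets in Random LDPC Codes under Non-Saturating Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks which elementary trapping sets cause an error floor when the sum-product decoder does not saturate its messages. Density evolution predicts that none does, because the spectral radius $r$ of a connected elementary set other than a codeword is less than $\dv-1$. We find the finite-length correction to this prediction. We consider a random $(\dv,\dc)$-regular code of length $n$, with $3\le\dv<\dc$, conditioned to contain a given connected elementary $(a,b)$ set, where $b\ge1$ and $a\le n^\kappa$ for a fixed $\kappa<1/2$. The code is used on the AWGN channel above the decoding threshold. Let $\delta=1-r/(\dv-1)$ and $\beta=\ln(\dv-1)/\ln[(\dv-1)(\dc-1)]$.

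If $\delta$ exceeds $(a/n)^\beta$ by a power of $n$, almost every such code has frame error rate at most $\exp(-n^{1-o(1)})$. If $\delta$ falls short of $(a/n)^\beta$ by a power of $n$, and the set satisfies a mixing condition, the rate is at least $\exp(-a(\ln n)^{O(1)})$, although the stopping distance is linear. It follows that every such set with at most $n^{\beta/(2+\beta)-\epsilon}$ variable nodes is harmless, and that this exponent is best possible.
\end{abstract}

\section{Introduction}
\IEEEPARstart{L}{ow}-density parity-check (LDPC) codes \cite{Gal} are usually decoded by the sum-product algorithm (SPA). At high signal-to-noise ratio (SNR) their error rates often level off into a floor. MacKay and Postol \cite{MP} and Richardson \cite{Rich} traced the floor on the additive white Gaussian noise (AWGN) channel to $(a,b)$ trapping sets, which have $a$ variable nodes and a small number $b$ of unsatisfied checks.

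Sun \cite{Sun} described the decoding of an elementary trapping set as a race. The incorrect log-likelihood ratios (LLRs) in the set grow by a factor $r$ per iteration, where $r$ is the spectral radius of a linear state-space model. According to density evolution (DE), the correct LLRs outside grow by the factor $\dv-1>r$. The outside therefore wins, and a decoder with unlimited range should have no floor due to such sets. Schlegel and Zhang refined the model and studied the effect of the LLR range \cite{SZ,ZS}.

Butler and Siegel \cite{BS} showed that removing saturation does lower measured floors by several orders of magnitude. They also found that the outside LLRs of a finite code become strongly correlated, so that DE ceases to describe them, and that the $(14,4)$ set of the Margulis code still causes failures. Whether Sun's conclusion holds in a graph with cycles was left open there and in \cite{BSDE}.

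The rigorous results known to us do not settle this question. Zhang and Siegel \cite{XZS} prove that trapping sets are corrected under a separation hypothesis on the computation tree. Brevik and O'Sullivan \cite{BO} analyze the decoder on the trapping set alone. The block error bounds of \cite{Gal,Lent} use iterations within the girth, while \cite{BM,KU,KRI} concern bounded messages. A race with $r$ close to $\dv-1$ involves unbounded messages and lasts far longer than the diameter of the graph.

We analyze this race for the exact decoder, in a random regular code that contains a given connected elementary set with $b\ge1$ and $a\le n^\kappa$, $\kappa<1/2$. The degrees satisfy $3\le\dv<\dc$, and the SNR is any fixed value above the DE threshold. The outcome is decided by comparing
\begin{equation}\label{race}
\delta=1-\frac{r}{\dv-1}\qquad\text{with}\qquad\Bigl(\frac an\Bigr)^{\beta},\qquad\text{where}\quad\beta=\frac{\ln(\dv-1)}{\ln[(\dv-1)(\dc-1)]}.
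\end{equation}
If $\delta$ is larger by a power of $n$, the set is corrected and the frame error rate is at most $\exp(-n^{1-o(1)})$ (Theorem~\ref{thmC}). If $\delta$ is smaller by a power of $n$, and the set mixes quickly enough, then with probability at least $\exp(-a(\ln n)^{O(1)})$ nearly all of its bits are wrong at every iteration (Theorem~\ref{thmT}).

These theorems give the range of validity of Sun's conclusion in this ensemble (Theorem~\ref{thmS}). It holds for all sets up to size $n^{\beta/(2+\beta)-\epsilon}$ and fails for some $(a,2)$ sets of size $n^{\beta/(2+\beta)+\epsilon}$. For sets obtained by cutting a fixed number of edges of an expander, the transition is at $n^{\beta/(1+\beta)}$. For $(3,6)$-regular codes the two exponents are $0.131$ and $0.231$. Thus, without saturation, enlarging a trapping set can raise the error rate enormously.

The cause is a feedback that the linear model omits. To change sign, the messages in the set must become weak. A check node passes on its weakest input, so this weakness spreads through the code and slows the outside growth by a fraction of about $(a/n)^\beta$. If that fraction exceeds $\delta$, the outside never catches up.

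Our proofs make this precise with a random walk in which chance moves at variable nodes and a controller moves at check nodes. The underlying min-sum recursion on trees is due to Wiberg \cite{Wib}, and its monotone form was used in \cite{KV,ADS}. The exponent $\beta$ is familiar from tree-based error bounds \cite{Gal,Lent} and pseudo-weight bounds \cite{VK}. That a controller can raise a small probability to a power less than one is known for other walks \cite{Azar,GHSS}. We need the exact power, in both directions and over polynomially many iterations.

Section~\ref{pre} fixes the setting, and Section~\ref{model} introduces the walk. Section~\ref{hit} estimates its hitting probabilities. Sections~\ref{corr} and~\ref{trap} treat the two sides of \eqref{race}, and Section~\ref{sizes} derives the critical sizes. Supporting facts about graphs are proved in the appendices.

\section{Preliminaries}\label{pre}
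\subsection{The Channel and SPA Decoding}
Let $q=\dv-1$ and $D=q(\dc-1)$, so that $\beta=\ln q/\ln D$. We write $\N(\cdot)$ for neighborhoods in the Tanner graph $G$, and $(v,c)$ for the edge joining variable node $v$ to check node $c$.

\begin{ass}\label{a1}
The degrees satisfy $3\le\dv<\dc$. The channel is the binary-input AWGN channel at a fixed SNR above the DE threshold. The SPA decoder uses the flooding schedule and exact arithmetic, without saturation or early termination.
\end{ass}

By symmetry we may send the all-zero codeword \cite{RU}. The channel LLRs $\lambda_v$ are then independent Gaussians with mean $\mu$ and variance $2\mu$. With $x\boxplus y=2\tanh^{-1}[\tanh(x/2)\tanh(y/2)]$, the messages are $x_0(v,c)=\lambda_v$ and
\[
x_{l+1}(v,c)=\lambda_v+\sum_{c'\in\N(v)\setminus c}\ \mathop{\boxplus}_{v'\in\N(c')\setminus v}x_l(v',c').
\]
The soft output at $v$ equals $[\sum_cx_l(v,c)-\lambda_v]/q$. Hence, if the messages leaving $v$ have a common sign and exceed $|\lambda_v|$ in magnitude, the decision has that sign. Following \cite{Rich}, the frame error rate $\Pf$ is the probability that some bit is not eventually correct.

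Since $e^{-(x\boxplus y)}=(e^{-x}+e^{-y})/(1+e^{-x-y})\le e^{-x}+e^{-y}$, any $\dc-1$ real inputs satisfy
\begin{equation}\label{box}
\mathop{\boxplus}_ix_i\ge\min_ix_i-\ln\dc,\qquad\Bigl|\mathop{\boxplus}_ix_i\Bigr|\le\min_i|x_i|.
\end{equation}

\subsection{Elementary Trapping Sets}
An \emph{elementary $(a,b)$ set} $\T$ is a set of $a$ variable nodes whose induced subgraph has $b$ checks of degree one and otherwise only checks of degree two. We call the checks in $\N(\T)$ \emph{terminals}, and we denote the set of degree-one checks by $\B$. Regarding each degree-two check as an edge gives a multigraph on $\T$.

\begin{ass}\label{a2}
The set $\T$, which may depend on $n$, is elementary and connected. It has $b\ge1$ and $a\le n^\kappa$ for a fixed $\kappa<1/2$.
\end{ass}

Let $E_\T$ be the set of the $a\dv$ edges $(v,c)$ with $v\in\T$. Define a matrix $\Pm$ on $E_\T$ whose $((v,c),(v',c'))$ entry is $1/q$ if $c'\ne c$ is a check joining $v$ to $v'\ne v$, and is zero otherwise. Apart from the $b$ states with $c\in\B$, whose columns vanish, $q\Pm$ is the state-update matrix of \cite{BS}, that is, the non-backtracking matrix of the multigraph. Let $r$ be its spectral radius, with the convention $r=1$ for a tree, and let $\delta=1-r/q$. All row and column sums of $\Pm^j$ are at most one. We write $\sigma(j)$ for the mean row sum, which is nonincreasing in $j$. Note that $\sigma(1)=1-b/(a\dv)$.

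\begin{defn}
A simple $\dv$-regular graph $\Gamma$ has \emph{gap} $\gamma>0$ if all its adjacency eigenvalues but one have modulus at most $(1-\gamma)\dv$. The set $\T$ is \emph{cut from} $\Gamma$ if its multigraph is $\Gamma$ with $b/2$ edges deleted.
\end{defn}

Throughout, $n$ is large and $C$ denotes a sufficiently large constant, which may change from line to line. Constants may depend on the degrees, the SNR, $\kappa$, and the fixed parameters $\eta,\epsilon$ below. For a real vector $g$ on the vertices of a graph, $\En(g)$ is the sum of $(g_v-g_{v'})^2$ over its edges. The next lemma is proved in Appendix~\ref{appS}.

\begin{lem}\label{spec}
Under Assumption~\ref{a2} the following hold.
\begin{enumerate}
\item[(a)] $a^{-2}\le q-r\le b/a$. If $r>1$ and $g\ne0$ is a vector on $\T$ vanishing at the nodes adjacent to $\B$, then $q-r\le\frac{r}{r-1}\En(g)/\|g\|_2^2$.
\item[(b)] For $w\ge1$, every row sum of $\Pm^w$ is at most $4\dv^2aw(1-\delta)^w$.
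\item[(c)] Let $\T$ be cut from a graph with gap $\gamma\ge1/n$, and let $s\ge C\gamma^{-1}\ln n$ be an integer. Then the entries of $\Pm^s$ are at most $2/(a\dv)$, and $\delta\ge b/(2a\dv s)$. If $r>1$, then also $\sigma(j)\ge1-(s+j)\delta-1/n$ for all $j$.
\end{enumerate}
\end{lem}

\subsection{The Code Ensemble}
\begin{ass}\label{a3}
The graph $G$ is uniform among the simple $(\dv,\dc)$-regular Tanner graphs with $n$ variable nodes that contain the induced subgraph of $\T$ on prescribed nodes.
\end{ass}

``Almost every code'' means with probability tending to one over $G$. Let $H$ be $G$ with the variable nodes of $\T$ deleted. Every check has at least $\dc-2\ge2$ neighbors in $H$. Put $l_0=\lceil3\log_q\ln n\rceil$. The next lemma is proved in Appendix~\ref{appG}.

\begin{lem}\label{typ}
Each of the following holds for almost every code.
\begin{enumerate}
\item[(P1)] Given $\xi>0$, there is a constant $\alpha>0$ such that $|\N(S)|\ge(q-\xi)|S|$ for all sets $S$ of at most $\alpha n$ variable nodes of $H$.
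\item[(P2)] Given $\zeta>0$, there is a constant $\xi>0$ such that at least $\xi n$ edges of $H$ leave any node set containing a fraction between $\zeta$ and $1-\zeta$ of the variable nodes of $H$.
\item[(P3)] The balls of radius $2R$ in $H$ about the terminals are disjoint and induce trees. Here $R=\lfloor\rho\ln n\rfloor$, and $\rho>0$ depends only on the degrees and $\kappa$.
\item[(P4)] At most $(\ln n)^C$ variable nodes lie on cycles of $H$ of length at most $4l_0$.
\item[(P5)] Every nonempty stopping set of $G$, and hence the support of every nonzero codeword, has size at least $n/C$.
\end{enumerate}
\end{lem}

Only finitely many instances of these properties will be used. From now on $G$ is a fixed graph that has them.

\section{Controlled-Walk Model}\label{model}
\subsection{Comparison with the Decoder}
The \emph{controlled walk} $X_j=(v_j,c_j)$ moves on the edges of $G$. At each step, $c_{j+1}$ is drawn uniformly from $\N(v_j)\setminus c_j$. A controller, who knows the history, then selects $v_{j+1}\in\N(c_{j+1})\setminus v_j$. For a function $f$ on the edges, put
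\[
\Mo f(v,c)=\frac1q\sum_{c'\in\N(v)\setminus c}\ \max_{v'\in\N(c')\setminus v}f(v',c'),\qquad\Lo f=-\Mo(-f).
\]
By backward induction, $\Mo^jf(e)$ and $\Lo^jf(e)$ are the largest and smallest values of $\mathbb{E}f(X_j)$ that a controller can obtain from $X_0=e$. Both operators are monotone and positively homogeneous, and both commute with the addition of constants. They therefore never increase $\max f$ or decrease $\min f$. Moreover $\Mo$ is subadditive, and
\begin{equation}\label{sub}
\Lo^j(f-g)\ge\Lo^jf-\Mo^jg,\qquad\Lo^j(f+g)\le\Lo^jf+\Mo^jg.
\end{equation}
Let $\Mo_H$ be the corresponding operator for $H$. For $f\ge0$ and any controller in $G$, the walks that remain in $H$ contribute at most $\Mo_H^jf(X_0)$ to $\mathbb{E}f(X_j)$.

Normalize the messages by $u_l=x_l/q^l$. By \eqref{box}, at the edge $(v,c)$,
\begin{align}
u_{l+1}&\ge\Lo u_l-(|\lambda_v|+q\ln\dc)\,q^{-l-1},\label{low}\\
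|u_{l+1}|&\le\Lo|u_l|+|\lambda_v|\,q^{-l-1}.\label{up}
\end{align}
In particular, $|u_l|\le2\max_v|\lambda_v|$. These inequalities hold for every received word and need no independence among messages.

\subsection{The Early Iterations}
We use DE only for the first $l_0$ iterations, by the standard Bhattacharyya argument \cite{Lent,RU}. Let $W_0$ consist of $\T$ and the variable nodes in (P4).

\begin{lem}\label{early}
There is a constant $K_0>0$ with the following property. Let the LLRs outside $\T$ be independent Gaussians with means $\mu_v\ge\mu$ and variances $2\mu_v$. If $v$ is at distance more than $2l_0$ from $W_0$, then $\Pr\{u_{l_0}(v,c)<K_0\}\le n^{-2}$.
\end{lem}
\begin{IEEEproof}
The computation tree of the message avoids $\T$ and has no repeated variable nodes. Thus $\mathbb{E}e^{-x_{l_0}/2}$ is the Bhattacharyya parameter of a tree channel. By degradation, it is at most the DE value $B_{l_0}$ for mean $\mu$. Above the threshold $B_l\to0$. The inequality preceding \eqref{box} gives $B_{l+1}\le[(\dc-1)B_l]^q$. Hence $B_l\le\exp(-K_0q^l)$ for some $K_0>0$ and all large $l$. Markov's inequality bounds the probability by $\exp(-K_0q^{l_0}/2)\le n^{-2}$.
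\end{IEEEproof}

\section{Hitting Probabilities}\label{hit}
\subsection{The Exponent $\beta$}
The following lemma is the source of the exponent in \eqref{race}. We write $\one_F$ for the indicator of an edge set $F$.

\begin{lem}\label{law}
Fix $0<\epsilon<\beta$. There is an integer $k$ with $\log_2n\le k\le C\ln n$ such that, for all $j\ge k$ and at every edge,
\begin{align}
\Mo_H^j\one_F&\le C(|F|/n)^{\beta-\epsilon}&&\text{for every edge set $F$ of $H$},\label{hu}\\
\Mo^j\one_F&\ge C^{-1}(|F|/n)^{\beta+\epsilon}&&\text{for every edge set $F$ of $G$}.\label{hl}
\end{align}
\end{lem}
\begin{IEEEproof}
Put $p=1/(\beta-\epsilon)$ and $\vartheta=\max\{Dq^{-p},1/q\}<1$. Let $m$ be a large constant integer. Until the last step we work in $H$.

\emph{Step 1: Orientation.} Let $|F|\le\alpha n$, where $\alpha$ is a small constant. Let $S$ be the set of variable nodes within distance $2m$ of those of $F$. Its size is at most $|F|$ times a constant depending on $m$. By (P1), a component of the subgraph induced by $S$, with variable set $S'$, has $\dv|S'|$ edges and at least $(\dv-\xi)|S'|$ nodes. We can therefore mark at most $\xi|S|$ edges so that what remains of each component is a spanning tree with at most one further edge.

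Orient the unmarked edges so that each node has at most one outgoing edge, and call the head of that edge its \emph{parent}. A non-backtracking path on unmarked edges first goes up, toward parents, and then only down. Call an edge \emph{spoiled} if it lies within distance $2m+1$ of a marked edge. Given $m$, we choose $\xi$, and then $\alpha$, so that at most $\vartheta^m|F|$ edges are spoiled.

\emph{Step 2: Contraction.} Consider a walk of $m$ steps from an unspoiled edge $e$ into $F$. Suppose that exactly the first $i$ of its variable-to-check moves go up. Those moves have probability at most $q^{-i}$, and $v_i$ is the $2(m-i)$th ancestor of $v_m$. Let $N_i(v)$ count the edges of $F$ whose variable node has $v$ as its $2(m-i)$th ancestor, so that $\sum_vN_i(v)\le|F|$. A downward path of given length is determined by its endpoint. Hence
\[
\Mo_H^m\one_F(e)\le\sum_{i=0}^mq^{-i}\max_v\min\{1,q^{i-m}N_i(v)\},
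\]
where $v$ ranges over the nodes reachable from $e$ in $i$ steps. Each $v$ is reachable in this way from at most $\dv D^i$ edges. The $p$th power of the $i$th term, summed over $e$, is thus at most $\dv D^iq^{-ip}q^{i-m}|F|\le\dv\vartheta^m|F|$. Adding the spoiled edges, we obtain
\begin{equation}\label{ind}
\|\Mo_H^m\one_F\|_p^p\le[\dv(m+1)^p+1]\,\vartheta^m|F|.
\end{equation}

Now let $f\ge0$ be supported on at most $\alpha n$ edges. For $i\in\mathbb{Z}$, put $F_i=\{2^{i-1}<f\le2^i\}$ and $g_i=2^i\Mo_H^m\one_{F_i}$. At each edge, $g_i$ is zero or lies in $[2^iq^{-m},2^i]$. Therefore $\Mo_H^mf\le\sum_ig_i\le(3+m\log_2q)\max_ig_i$. By \eqref{ind}, $\|\Mo_H^mf\|_p^p\le Cm^{2p}\vartheta^m\|f\|_p^p$, with $C$ independent of $m$. For large $m$ this gives $\|\Mo_H^mf\|_p\le\frac12\|f\|_p$.

\emph{Step 3: The upper bound.} For arbitrary $f\ge0$, put $\tau=(\alpha n)^{-1/p}\|f\|_p$. Then $(f-\tau)_+$ is supported on at most $\alpha n$ edges. So $\Mo_H^mf\le\tau+f'$, where $f'=\Mo_H^m(f-\tau)_+$ has at most half the norm of $f$. Iterating,
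\[
\Mo_H^{im}f\le\bigl[2(\alpha n)^{-1/p}+2^{-i}\bigr]\|f\|_p.
\]
Taking $f=\one_F$ and $i=\lceil\log_2n\rceil$ proves \eqref{hu}.

\emph{Step 4: Growth of small sets.} Let $F^{(j)}$ be the set of edges from which some walk of $j$ steps ends in $F$. Suppose $|F|\le\alpha n$, and use Step~1. At least half of the edges $(v,c)\in F$ are unspoiled. For each of them, choose $v'\in\N(c)\setminus v$ and a check $c'\ne c$ whose parent is $v'$. Such a check exists because $q\ge2$.

Every non-backtracking extension of the path $v,c,v',c'$ by $2(m-1)$ edges goes down, and its last edge lies in $F^{(m)}$. By (P3), the tree of extensions meets the terminals at most once, so there are at least $D^{m-1}/\dc$ extensions. The last edge determines the path back to $v'$, and each $v'$ is chosen by at most $\dv\dc$ edges of $F$. Thus, for large $m$,
\[
|F^{(m)}|\ge\frac{D^{m-1}}{2\dv\dc^2}\,|F|\ge q^{m/(\beta+\epsilon)}|F|.
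\]
Consequently, for every nonempty $F$ there is a $j$ with $|F^{(j)}|>\alpha n$ and $q^{-j}\ge C^{-1}(|F|/n)^{\beta+\epsilon}$.

\emph{Step 5: Growth of large sets.} Let $F'$ consist of the edges that share a check with a different edge of $F$. Then $F^{(1)}$ consists of the edges that share a variable node with a different edge of $F'$. Call a node \emph{mixed} for an edge set if the set contains some but not all of its edges. Neither operation lowers the number of edges at a node where it acts, and each raises it at every mixed node of degree at least three.

If $|F^{(1)}|<|F|+\xi'n$, it follows that at most $\xi'n+O(a)$ nodes are mixed for $F'$. Consider the nodes all of whose edges lie in $F'$. They include $|F|/\dv+O(\xi'n+a)$ variable nodes, and only $O(\xi'n+a)$ edges leave them. Fix $\zeta>0$. For small $\xi'$ this contradicts (P2), provided $F$ has at least $\alpha n$ edges and misses at least $\zeta n$. Hence, after increasing the $j$ of Step~4 by a constant, $F^{(j)}$ misses fewer than $\zeta n$ edges of $H$.

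\emph{Step 6: The lower bound.} Let $F$ be a nonempty edge set of $G$, and let $F_*$ be the set of edges of $H$ from which one step can lead into $F$. Then $|F_*|\ge|F|/D$. Apply Steps 4 and~5 to $F_*$. From any edge, the controller moves into $H$ and remains there for $O(\ln n)$ steps. If $\zeta$ is small, \eqref{hu} shows that the walk is then in $F_*^{(j)}$ with probability at least $1/2$. It follows a chosen path into $F$ with probability $q^{-j-1}$. This proves \eqref{hl} at a time $O(\ln n)$, and hence at all later times.
\end{IEEEproof}

\subsection{Arrivals at the Trapping Set}
A time $j\ge1$ is an \emph{arrival} at $c_j$ if $v_{j-1}\notin\T$ and $c_j$ is a terminal. A time $j\ge0$ is a \emph{departure} if $c_j$ is a terminal and $v_j\notin\T$. The walk can enter $\T$ only by an arrival. Put
\[
\pi=(a/n)^{\beta-\epsilon}.
\]

\begin{lem}\label{arr}
No arrival occurs in the $R$ steps after a departure. Moreover, there is a constant $\nu>0$, independent of $\epsilon$, with the following property. For every initial edge, every controller, and every set $\A$ of terminals, the expected number $Y_\A$ of arrivals at $\A$ at times in $(i,i+w]$ satisfies
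\[
Y_\A\le Cw(|\A|/n)^{\beta-\epsilon}+Cn^{-\nu}(1+w\pi)+q^{-i}.
\]
\end{lem}
\begin{IEEEproof}
The first claim follows from (P3). Next, suppose that the walk is in $H$ and that its next arrival comes $j$ steps later. By (P3), the last $\min(j,R)$ of these steps follow the unique shortest path to a terminal. This has probability at most $q^{-\min(j,R)}$. Thus a departure is followed by an arrival within $k$ steps with conditional probability at most $kq^{-R}$.

An arrival at time $j$ is of at least one of three kinds.
\begin{enumerate}
\item We have $j>k$ and $v_{j-k-1},\dots,v_{j-1}\notin\T$. Apply \eqref{hu} to the edges of the variable nodes adjacent to $\A$. The probability of such an arrival at $\A$ is at most $C(|\A|/n)^{\beta-\epsilon}$.
\item It is the first arrival after a departure at a time in $[j-k,j)$.
\item We have $j\le k$, and it is the first arrival of a walk started in $H$. This kind contributes at most $q^{-i}+kq^{-R}$ to $Y_\A$.
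\end{enumerate}
Let $Y=Y_{\N(\T)}$. If $j_1<j_2$ are departures, there is an arrival in $(j_1,j_2]$. The expected number of departures in $(i-k,i+w]$ is therefore at most $k+1+Y$. We conclude that
\[
Y_\A\le Cw(|\A|/n)^{\beta-\epsilon}+q^{-i}+kq^{-R}(k+2+Y).
\]
Taking $\A=\N(\T)$ gives $Y\le C(1+w\pi)$. Substitution proves the lemma with $\nu=\frac12\rho\ln q$.
\end{IEEEproof}

\section{Sets That Are Corrected}\label{corr}
The walk enters $\T$ at a rate of at most about $(a/n)^\beta$ and stays for about $1/\delta$ steps. If the product is small, the walk is rarely in $\T$, and the initial messages there are forgotten.

\begin{thm}\label{thmC}
Let Assumptions \ref{a1}--\ref{a3} hold, fix $0<\eta<\beta$, and suppose that
\[
\delta\ge(a/n)^{\beta-\eta}.
\]
For almost every code, with probability at least $1-\exp(-n^{1-\eta})$, all bits are correct at all iterations $l\ge C\delta^{-1}\ln^2n$. In particular, $\Pf\le\exp(-n^{1-\eta})$.
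\end{thm}
\begin{IEEEproof}
Take $\epsilon=\eta/2$ and $n_1=n^{1-\eta/3}$. Consider the event that all $|\lambda_v|\le n$, that at most $n_1$ nodes have $|\lambda_v|>\ln n$, and that at most $n_1$ edges have $u_{l_0}<K_0$. By Lemma~\ref{early} and (P4), both counts have mean at most $a(\ln n)^C\le n_1/2$. One channel value changes either count by at most $(\ln n)^C$. McDiarmid's inequality \cite{McD} and the Gaussian tail bound show that the event fails with probability at most $\exp(-n^{1-\eta})$. We assume that it holds.

\emph{Step 1: The magnitudes become small.} Let $Z_0$ be the set of variable nodes of $H$ that have $|\lambda_v|>\ln n$ or are adjacent to a terminal. Enlarge it as follows: while some check has exactly one neighbor in $H$ outside the current set $S$, add that neighbor. Each addition completes a new check with $\dc\ge4$ neighbors in $S$. By (P1) with $\xi=1$,
\[
3(|S|-|Z_0|)\le\dv|S|-|\N(S)|\le2|S|
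\]
as long as $|S|\le\alpha n$. The process therefore stops with $|S|\le3|Z_0|=O(n_1)$. Put $Z=S\cup\T$.

Every check of a node outside $Z$ has another neighbor outside $Z$. By \eqref{up} and induction, $|u_l(v,c)|\le2\ln n$ for all $v\notin Z$ and all $l$. Let $U_l=\max|u_l|\le2n$. By \eqref{hu}, a controller who moves into $H$ and remains there is at a node of $Z$ after $k+1$ steps with probability at most $1/2$. For $l\ge\log_qn$, \eqref{up} then gives $U_{l+k+1}\le2\ln n+1+U_l/2$. So $U_{l_1}\le5\ln n$ for some $l_1$ with $2\log_qn\le l_1\le C\ln^2n$.

\emph{Step 2: The damage is confined to a small set.} Let $F$ consist of the edges of all variable nodes within distance two of $Z$, together with the edges where $u_{l_0}<K_0$. Then $|F|=O(n_1)$. For $l_0\le l<l_1$, let $y_l$ be $u_l$ with the messages leaving $Z$ replaced by zero, and let $y_{l_1}=u_{l_1}$. These functions are bounded by $5\ln n$ in magnitude. Hence $y_{l_0}\ge K_0-10(\ln n)\one_F$. Using \eqref{low} off $F$, we also have
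\[
y_{l+1}\ge\Lo y_l-10(\ln n)\one_F-(\ln n+q\ln\dc)\,q^{-l-1}\qquad(l_0\le l<l_1).
\]
From $l_1$ on we use \eqref{low} with $|\lambda_v|\le n$. All the additive errors sum to $o(1)$. By \eqref{sub},
\begin{equation}\label{duh}
u_l\ge K_0-o(1)-10\ln n\sum_{i=l_0}^{l_1}\Mo^{l-i}\one_F\qquad(l\ge l_1).
\end{equation}

\emph{Step 3: The damage is forgotten.} Let $w=\lceil C\delta^{-1}\ln n\rceil$ and $j\ge w+2k$. If $X_j\in F$, one of three events occurs.
\begin{enumerate}
\item The walk is in $H$ throughout $[j-k,j]$ and ends in $F$. By \eqref{hu}, this has probability $n^{-\Omega(1)}$.
\item The walk is in $\T$ throughout $[j-k-w,j-k]$. By Lemma~\ref{spec}(b), this has probability at most $1/n$.
\item There is an arrival in $(j-k-w,j]$. Since $(w+k)\pi\le C(a/n)^{\eta/2}\ln n$, Lemma~\ref{arr} bounds the probability by $n^{-\Omega(1)}$.
\end{enumerate}
Thus $\Mo^j\one_F\le n^{-\Omega(1)}$. By \eqref{duh}, $u_l\ge K_0/2$ everywhere for all $l\ge l_1+w+2k$. Every message then exceeds $n$, and every decision is correct.
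\end{IEEEproof}

\section{Sets That Trap the Decoder}\label{trap}
\begin{thm}\label{thmT}
Let Assumptions \ref{a1}--\ref{a3} hold and fix $0<\eta<\beta$. Suppose that $\T$ is cut from a graph with gap $\gamma$, and that
\[
\delta\le(a/n)^{\beta+\eta},\qquad\gamma\ge(a/n)^{\beta-\eta}.
\]
For almost every code there is a set of $o(a)$ exceptional bits such that the following holds with probability at least $\exp(-a(\ln n)^C)$. Every non-exceptional bit of $\T$ is wrong at every iteration, and every other non-exceptional bit is correct from iteration $l_0$ on. In particular, $\Pf\ge\exp(-a(\ln n)^C)$.
\end{thm}

No stopping rule avoids these failures, since they are present at every iteration. The proof shows that magnitudes equalize across the whole code faster than the unsatisfied checks can weaken the set.

In this section $\epsilon=\min(\eta\beta,\nu)/100$. We use the parameters
\[
s=\max\{k,\lceil C\gamma^{-1}\ln n\rceil\},\qquad t=\lceil(n/a)^{\beta+2\epsilon}\rceil,\qquad\theta=n^{-\eta/6}.
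\]
Since $\delta\to0$, we have $r>1$. From $a\le\sqrt n$ and Lemma~\ref{spec}(c),
\begin{equation}\label{scales}
s\pi=o(1),\qquad s=o(t),\qquad t\pi\le2n^{3\epsilon},\qquad\sigma(2t)\ge1-\theta^2.
\end{equation}

\subsection{Visits to the Unsatisfied Checks}
Let $\one_\B$ indicate the edges at checks of $\B$. Define $V_0=0$ and $V_{w+1}=\Mo(\one_\B+V_w)$. Then $\Mo^iV_w(e)$ is the largest expected number of times $j\in(i,i+w]$ with $c_j\in\B$. We call these times \emph{visits}.

\begin{lem}\label{vis}
We have $\Mo^tV_t\le n^{-\Omega(1)}$ everywhere. There is also a set $\A\supseteq\B$ of $O(\theta a)$ terminals such that $V_{2t}(v,c)\le2q^{-i}+n^{-\Omega(1)}$ whenever $i\ge1$ and $v$ is at distance more than $2i$ from $\A$.
\end{lem}
\begin{IEEEproof}
For $e\in E_\T$, let $1-h(e)$ be the sum of row $e$ of $\Pm^{2t}$. By \eqref{scales}, the mean of $h$ is at most $\theta^2$, and $b\le\theta^2a\dv$. Let $\A$ consist of $\B$ and the checks of all edges with $h>\theta$. Then $|\A|\le2\theta a\dv$.

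A \emph{stay} is a maximal interval of times with $v_j\in\T$. Every visit either is an arrival at $\B$ or ends a stay. During a stay the controller can only follow $\Pm$ or leave. So a stay that is at $e$ ends in a visit within the next $2t$ steps with conditional probability at most $h(e)$. The arrivals in $(i,2t]$, and the stays that they begin, thus account for at most $2Y_\A+\theta Y_{\N(\T)}$ expected visits up to time $2t$. By Lemma~\ref{arr}, \eqref{scales}, and the choice of $\epsilon$,
\[
Y_\A\le Cn^{3\epsilon}(\theta^{\beta-\epsilon}+n^{-\nu})+q^{-i}=n^{-\Omega(1)}+q^{-i},\qquad\theta Y_{\N(\T)}\le C\theta n^{3\epsilon}=n^{-\Omega(1)}.
\]

For the first claim, take $i=k$. The only other possible visit in $(t,2t]$ ends a stay that covers $[k,t]$. Since $t\ge k+s$, its probability is at most $\max\Pm^sh\le2\theta^2$, by Lemma~\ref{spec}(c).

For the second claim, no arrival at $\A$ is possible in the first $i$ steps. We use the interval $(i,2t]$ for $Y_\A$ and the interval $(0,2t]$ for $Y_{\N(\T)}$. If $v\in\T$, the initial stay contributes at most $h(v,c)\le\theta$.
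\end{IEEEproof}

\subsection{Equalization of Magnitudes}
Write $\osc f=\max f-\min f$.

\begin{lem}\label{sync}
For every function $f$ on the edges of $G$, $\osc\Lo^tf\le n^{-1}\osc f$.
\end{lem}
\begin{IEEEproof}
It suffices to treat $\Mo$. Let $0\le f\le1$ and $f_j=\Mo^jf$. We show that, at a time $t_0=O(k(n/a)^{\beta+\epsilon})$, either $\min f_{t_0}\ge1/C$ or $\max f_{t_0}\le1/2$. Then $\Mo^{t_0}$ contracts the oscillation by a constant factor. The lemma follows because $t/t_0\ge n^{\epsilon/3}$.

Put $\zeta=1/16$. Choose a constant $\zeta'>0$ so that the bound in \eqref{hu} is at most $\zeta$ when $|F|\le\zeta'n$.

\emph{Case 1: $f\ge\zeta$ on at least $\zeta'n$ edges.} Then $\min f_k\ge1/C$ by \eqref{hl}.

\emph{Case 2: The mean of $f_k$ on $E_\T$ is at least $\zeta$.} On $E_\T$ we have $f_j\ge\Pm^{j-k}f_k$. For $k\le j\le t$, the column sums of $\Pm^{j-k}$ are at most one and have mean at least $1-\theta^2$. So $f_j$ has mean at least $\zeta-\theta^2$ on $E_\T$, and $f_j\ge\zeta/2$ on at least $\zeta a$ edges. With $\pi'=C^{-1}(\zeta a/n)^{\beta+\epsilon}$, \eqref{hl} gives
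\[
\min f_{j+k}\ge\min f_j+\pi'(\zeta/2-\min f_j)_+.
\]
After $\lceil1/\pi'\rceil$ blocks of $k$ steps the minimum is at least $\zeta/4$.

\emph{Case 3: Neither holds.} Then $\Mo_H^jf\le2\zeta$ for $j\ge k$. Consider a walk that starts with a departure. By Lemma~\ref{arr} with $i=R$ and by \eqref{scales}, it has an arrival within $3s$ steps with probability $o(1)$. Hence, for $k\le j\le3s$, we have $f_j\le3\zeta$ on every edge of $H$ at a terminal.

For these $j$, the function $g_j=(f_j-3\zeta)_+$ on $E_\T$ therefore satisfies $g_{j+1}\le\Pm g_j$. The mean of $g_k$ is less than $\zeta$, so Lemma~\ref{spec}(c) gives $g_j\le2\zeta$ for $2s\le j\le3s$. In this range $f_j\le5\zeta$ on all edges at terminals.

Now run the walk for $3s$ steps from any edge, and let $i\ge0$ be the first time at which $c_i$ is a terminal. If $i\le s$, the conditional expectation of $f(X_{3s})$ is at most $f_{3s-i}(X_i)\le5\zeta$. The event $s<i\le3s$ has probability $o(1)$, by Lemma~\ref{arr}. The remaining walks stay in $H$ and contribute at most $2\zeta$. Thus $f_{3s}\le7\zeta+o(1)\le1/2$.
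\end{IEEEproof}

\subsection{Persistence of the Error Pattern}
\begin{IEEEproof}[Proof of Theorem~\ref{thmT}]
Reverse the signs of the channel values and outgoing messages of the nodes in $\T$, and denote the resulting quantities by $\tilde\lambda_v$, $\tilde x_l$, and $\tilde u_l$. A positive message now agrees with the error pattern $\T$. The new messages obey the SPA rule, except that each check in $\B$ negates its outputs.

Put $\Lambda=2\ln^2n$ and suppose that all $|\lambda_v|\le\Lambda$. The additive terms in either \eqref{low} or \eqref{up}, summed from iteration $l$ on, are at most $\omega_l=(\Lambda+q\ln\dc)q^{-l}$. Note that $\omega_{l_0}=o(1)$. If $|\tilde u_l|\le U$, then all later normalized messages are bounded by $U+\omega_l$. A negated check output is therefore at least its least input minus $2(U+\omega_l)$. Induction with \eqref{sub} gives
\begin{equation}\label{pert}
\tilde u_{l+j}\ge\Lo^j\tilde u_l-2(U+\omega_l)V_j-\omega_l,\qquad|\tilde u_{l+j}|\le\Lo^j|\tilde u_l|+\omega_l.
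\end{equation}
Let $Q=2\Lambda q^{l_0}/K_0$, so that $2\le Q\le(\ln n)^C$. We say that iteration $l$ is \emph{locked at level} $K>0$ if
\begin{equation}\label{lock}
|\tilde u_l|\le QK,\qquad\tilde u_l\ge K(1-3QV_t),\qquad\omega_l/K\le\omega_{l_0}/K_0.
\end{equation}

\emph{Step 1: Locking persists.} Suppose that \eqref{lock} holds. The $o(\cdot)$ terms in this step are uniform in $l$ and $K$. Put $K'=\min\Lo^t\tilde u_l-\omega_l$. By Lemma~\ref{vis},
\[
K'\ge K(1-3Q\max\Mo^tV_t)-\omega_l=K(1-o(1)).
\]
By \eqref{pert},
\[
\tilde u_{l+t}\ge K'-2(QK+\omega_l)V_t\ge K'(1-3QV_t).
\]
The second condition in \eqref{lock} implies $|\tilde u_l|\le\tilde u_l+6QKV_t$. Using \eqref{pert}, \eqref{sub}, and Lemmas~\ref{vis} and~\ref{sync}, we find
\[
|\tilde u_{l+t}|\le\Lo^t\tilde u_l+6QK\,\Mo^tV_t+\omega_l\le K'+2QK/n+o(K)\le QK'.
\]
The third condition is preserved because $\omega_{l+t}=q^{-t}\omega_l$. So iteration $l+t$ is locked at level $K'$, and the argument repeats forever.

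For $0\le j\le t$, both $V_j$ and $\Mo^jV_t$ are at most $V_{2t}$. Hence \eqref{pert} and \eqref{lock} give
\[
\tilde u_{l+j}\ge K(1-o(1)-6QV_{2t}).
\]
Let $i=\lceil\log_q(48Q)\rceil\ge l_0$. Call a bit exceptional if it is within distance $2i$ of the set $\A$ of Lemma~\ref{vis}. There are at most $\theta a(\ln n)^C=o(a)$ such bits. At every other bit, $\tilde u_{l+j}\ge K/2>\omega_l$, and so $\tilde x_{l+j}>\Lambda$. Its decision agrees with the error pattern $\T$ at all iterations from $l$ on.

\emph{Step 2: Locking occurs.} Let $W$ be the set of variable nodes within distance $4l_0$ of $W_0$. Then $|W|\le a(\ln n)^C$. Define a biased law by giving $\tilde\lambda_v$ mean $\ln^2n$ and variance $2\ln^2n$ for $v\in W$, and leaving the other LLRs unchanged. Let $\mathcal{G}$ be the event that
\begin{enumerate}
\item all $|\lambda_v|\le\Lambda$, and $\tilde\lambda_v\ge\frac12\ln^2n$ on $W$; and
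\item $u_{l_0}(v,c)\ge K_0$ whenever $v$ is at distance more than $2l_0$ from $W_0$.
\end{enumerate}
By Lemma~\ref{early} and Gaussian tail bounds, $\mathcal{G}$ has biased probability $1-o(1)$.

On $\mathcal{G}$, iteration $l_0$ is locked at level $K_0$. Indeed, $|\tilde u_{l_0}|\le2\Lambda\le QK_0$, so only the second condition in \eqref{lock} needs checking. It holds by definition of $\mathcal{G}$ unless $v$ is within distance $2l_0$ of $W_0$. In that case the computation tree of $(v,c)$ lies in $W$. If the tree contains no check of $\B$, then \eqref{box} and induction give $\tilde u_{l_0}(v,c)\ge\frac12\ln^2n\ge K_0$. Otherwise $V_t(v,c)\ge q^{-l_0}$, and
\[
K_0(1-3QV_t)\le K_0-6\Lambda\le\tilde u_{l_0}(v,c).
\]
Before iteration $l_0$, a non-exceptional bit of $\T$ sees only positive values $\tilde\lambda_v$ and no check of $\B$. It is therefore wrong at those iterations too. Thus $\mathcal{G}$ implies the event in the theorem.

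The relative entropy $\Delta$ of the biased law with respect to the true law is $O(|W|\ln^4n)$. By data processing, $\Delta\ge\frac12\ln(1/\Pr\{\mathcal{G}\})-\ln2$. Hence the true probability of $\mathcal{G}$ is at least $\exp(-a(\ln n)^C)$.
\end{IEEEproof}

\section{Critical Sizes}\label{sizes}
Call a sequence of sets \emph{harmless} if, for every fixed $\epsilon>0$, almost every code has $\Pf\le\exp(-n^{1-\epsilon})$. Call it \emph{harmful} if almost every code has $\Pf\ge\exp(-a(\ln n)^C)$. Since $a\le\sqrt n$, these exclude each other. The hypothesis of Theorem~\ref{thmC} remains true when $\eta$ is decreased, so it implies harmlessness.

\begin{thm}\label{thmS}
Let Assumptions \ref{a1}--\ref{a3} hold, and fix $0<\chi<1/2$.
\begin{enumerate}
\item[(a)] If $\chi<\beta/(2+\beta)$, every sequence of sets with $a\le n^\chi$ is harmless. If $\chi>\beta/(2+\beta)$, there is a harmful sequence of $(a,2)$ sets with $a=\Theta(n^\chi)$.
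\item[(b)] Let the sets be cut from graphs with a fixed positive gap, with $a=n^{\chi+o(1)}$ and $b=n^{\psi+o(1)}$. They are harmless if $\chi<(\beta+\psi)/(1+\beta)$ and harmful if $\chi>(\beta+\psi)/(1+\beta)$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
(a) By Lemma~\ref{spec}(a), $\delta\ge1/(qa^2)$. If $2\chi<\beta(1-\chi)$, Theorem~\ref{thmC} applies. For $2\chi>\beta(1-\chi)$, Appendix~\ref{appL} constructs sets to which Theorem~\ref{thmT} applies.

(b) By Lemma~\ref{spec}(a) and (c), $b/(Ca\ln n)\le\delta\le b/a$. So $\delta=n^{\psi-\chi+o(1)}$, whereas $(a/n)^\beta=n^{-\beta(1-\chi)+o(1)}$. Apply Theorem~\ref{thmC} or Theorem~\ref{thmT}.
\end{IEEEproof}

\begin{exmp}
Take $(3,6)$-regular codes, for which $\beta=\log_{10}2$. Form an $(a,2)$ set by deleting one edge of a random cubic graph. Such a graph has a fixed positive gap with high probability \cite{Fri}. If $a\approx n^{0.22}$, then $\Pf\le\exp(-n^{0.99})$. If $a\approx n^{0.24}$, then $\Pf\ge\exp(-n^{0.25})$. By (P5), both codes have linear minimum distance.
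\end{exmp}

\begin{exmp}
The spectral radii reported in \cite{BS} give $\delta(n/a)^\beta\approx0.77$ and $0.58$ for the $(12,4)$ and $(14,4)$ sets of the Margulis code. They give $1.17$ for the $(8,8)$ set of the 802.3an code and $0.29$ for the $(8,2)$ set of the Tanner code. At practical lengths, therefore, the two quantities in \eqref{race} are comparable. The order of the first two values agrees with the finding of \cite{BS} that the $(14,4)$ set overtakes the $(12,4)$ set as saturation is removed. These codes are not random, so this example is only an illustration.
\end{exmp}

\section{Conclusion}
We have shown that the inequality $r<\dv-1$ does not ensure the correction of an elementary trapping set by a non-saturating decoder. In a random regular code containing the set, a relative margin polynomially larger than $(a/n)^\beta$ is sufficient. For sets that mix quickly, a polynomially smaller margin is not.

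This reconciles Sun's analysis with the doubts raised by Butler and Siegel. In our ensemble, each fixed non-codeword set is harmless once the code is long enough, despite the cycles. At a given large length, however, some sets of size $n^{\beta/(2+\beta)+\epsilon}$ hold the decoder forever, and they do so by tying all the outside magnitudes to their own.

Our results are asymptotic and concern one connected elementary set of size at most $n^\kappa$. They do not decide the case $\delta=(a/n)^{\beta+o(1)}$, and for harmful sets they give only a lower bound on $\Pf$. Non-elementary sets, overlapping sets in structured codes, and irregular degrees remain for future work.

\appendices
\section{Bounds on the Spectral Radius}\label{appS}
\begin{IEEEproof}[Proof of Lemma~\ref{spec}]
(a) The bound $q-r\le b/a$ is essentially known \cite{AHL}; we derive it together with the others. Let $\mathbf{A}$ and $\mathbf{D}$ be the adjacency and degree matrices of the multigraph. By the Ihara--Bass formula \cite{Bass}, $\det(\mathbf{I}-zq\Pm)$ equals a power of $1-z^2$ times the determinant of
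\[
\mathbf{S}(z)=\mathbf{I}-z\mathbf{A}+z^2(\mathbf{D}-\mathbf{I}).
\]
Since $\mathbf{S}(0)=\mathbf{I}$, this symmetric matrix is positive definite for $0\le z<1/r$. If $r>1$, it is singular at $z=1/r$. Let $b_v$ be the number of degree-one checks at $v$. Expansion gives
\[
\frac{g^T\mathbf{S}(z)g}{z(1-z)}=\frac{\En(g)}{1-z}+\sum_vb_vg_v^2-\Bigl(q-\frac1z\Bigr)\|g\|_2^2.
\]
Letting $z\uparrow1/r$ proves both upper bounds, the first with $g$ constant.

The lower bound is trivial if $r=1$. Otherwise take a unit null vector $g$ of $\mathbf{S}(1/r)$. Some entry has $g_v^2\ge1/a$. Join $v$ by a path to a node with $b_{v'}\ge1$. By the Cauchy--Schwarz inequality along this path,
\[
1/a\le a\Bigl[\En(g)+\sum_vb_vg_v^2\Bigr]\le a(q-r).
\]

(b) Let $N$ be the number of non-backtracking walks of length $w$ between two given vertices. It suffices to prove $N\le4\dv^2wr^w$. While more than a fraction $1-1/(2w)$ of the walks share a first edge, or share a last edge, keep only those walks and delete that edge. This ends with $N'\ge N/2$ distinct walks of a common length $w'\le w$ and with common endpoints. If $w'=0$, then $N\le2$.

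Otherwise, classify the walks by their first and last edges. Call a class large if it has at least $N'/(2w\dv^2)$ members. The large classes cannot all share a first edge or all share a last edge, since the process has stopped. Hence two large classes differ in both. Walks of the first and reversed walks of the second can be concatenated alternately without backtracking. Comparing growth rates gives $r^{w'}\ge N'/(2w\dv^2)$, as required.

(c) Identify $E_\T$ with the directed edges of $\Gamma$. Then $\Pm$ is the non-backtracking transition matrix $\Pm_\Gamma$ with $b$ columns set to zero. Lubetzky and Peres \cite[Prop.~3.1]{LP} show that $q\Pm_\Gamma$ is unitarily similar to a block-diagonal matrix. Its blocks are $q$, copies of $\pm1$, and one triangular $2\times2$ block for each nontrivial adjacency eigenvalue $\lambda$. The diagonal entries of such a block are the roots of $z^2-\lambda z+q$, and its off-diagonal entry has modulus less than $2q$.

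These roots have modulus at most $\max\{\sqrt q,\,q-\gamma\dv\}\le q(1-\gamma/4)$. So each entry of $\Pm_\Gamma^s$ differs from $1/(a\dv)$ by at most $Cs(1-\gamma/4)^s$. For the stated $s$, the entries lie within a factor $1\pm1/n$ of $1/(a\dv)$. This gives the bound on the entries of $\Pm^s$.

The row sums of $\Pm^s$ are at most $1-b/(2a\dv)$, which gives the bound on $\delta$ when $r>1$. When $r=1$, that bound follows from $\delta\ge1/2$. Finally, every row sum of $\Pm^s\Pm^j$ is at most $(1+1/n)\sigma(j)$. For $r>1$, the largest row sum is at least $(1-\delta)^{s+j}\ge1-(s+j)\delta$, and the last claim follows.
\end{IEEEproof}

\section{Properties of Typical Graphs}\label{appG}
\begin{IEEEproof}[Proof of Lemma~\ref{typ}]
The arguments are standard; see \cite{RU}. Generate $H$ by a uniform matching of the sockets not used by $\T$. The degrees are bounded, so the result is simple with probability bounded away from zero. It suffices to prove (P1)--(P4) for this matching.

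(P1) Expose the edges of a set of $j\le\alpha n$ variable nodes in turn. Each meets a previously seen check with probability at most $Cj/n$. A violation needs more than $(1+\xi)j$ such events. For small $\alpha$, the union bound is
\[
\sum_{1\le j\le\alpha n}(en/j)^j\,2^{\dv j}(Cj/n)^{(1+\xi)j}=o(1).
\]

(P2) Let $h_2$ be the binary entropy in nats. Suppose that a node set contains a fraction $y\in[\zeta,1-\zeta]$ of the variable nodes and is left by fewer than $\xi n$ edges. It then contains a fraction $y+O(\xi)+o(1)$ of the checks. There are at most $\exp\{n[(1+\dv/\dc)h_2(y)+\xi_1]\}$ such sets, where $\xi_1\to0$ as $\xi\to0$. The check sockets matched to its variable nodes form a uniform subset of fixed size. This subset must differ from the socket set of its checks in fewer than $\xi n$ places, which has probability at most $\exp\{-n[\dv h_2(y)-\xi_1]\}$. Since $1+\dv/\dc<\dv$, the union bound tends to zero for small $\xi$.

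(P3) Exploring all the balls exposes $O(aD^R)$ edges. The probability that one of them reaches a node already seen is $O(a^2D^{2R}/n)$. This is $o(1)$ for small $\rho$, because $\kappa<1/2$.

(P4) The expected number of cycles of length $2j\le4l_0$ is at most $C^j$. Apply Markov's inequality.

(P5) Let $S$ be a nonempty stopping set of size at most $\alpha n$, with $\alpha$ from (P1) for $\xi=1/4$. Since $\T$ is connected and $b\ge1$, the set $S'=S\setminus\T$ is nonempty. At least $2|\N(S')|-\dv|S'|\ge|S'|/2$ checks have exactly one neighbor in $S'$. Each of these is a terminal, since every other check adjacent to $S'$ has two neighbors in $S'$. For the same reason, $S'$ contains $R$ variable nodes on a path leading outward in the ball of each such terminal. The balls are disjoint, so $|S'|\ge R|S'|/2$, a contradiction.
\end{IEEEproof}

\section{Small Harmful Sets}\label{appL}
Let $y=\beta(1-\chi)<2\chi$. Choose $z$ with $\max(0,y-\chi)<z<y/2$, and put $\ell=\lceil n^z\rceil$. By \cite{Fri}, there is a simple $\dv$-regular graph $\Gamma_0$ on $\Theta(n^\chi)$ vertices with a fixed positive gap. Delete an edge $\{v',v''\}$ that lies on a cycle.

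A \emph{bead} is the complete graph on $\dv+1$ vertices with one edge removed. Link $2\ell$ beads in a chain from $v'$ to $v''$, using their vertices of degree $\dv-1$. The result $\Gamma$ is simple and $\dv$-regular. It has $a=\Theta(n^\chi)$ vertices, because $z<\chi$. Let $\T$ be cut from $\Gamma$ at the middle link. It is a connected $(a,2)$ set.

We first bound $\delta$. Let $g$ equal one on $\Gamma_0$, be constant on each bead, and decrease linearly to zero at the two middle beads. Then $\En(g)=O(1/\ell)$ and $\|g\|_2^2=\Theta(a)$. Since $r\ge q-2/a\ge3/2$, Lemma~\ref{spec}(a) gives
\[
\delta=O(1/(a\ell))=O(n^{-\chi-z}).
\]

We next bound the gap of $\Gamma$. Let $g$ be any real vector on $\Gamma$, and let $\bar g$ be its mean on $\Gamma_0$. Summing along the chain, $(g_v-g_{v'})^2\le C\ell\,\En(g)$ when $v$ is $v''$ or lies in a bead. This controls the term of the deleted edge, so the gap of $\Gamma_0$ gives $\sum_{v\in\Gamma_0}(g_v-\bar g)^2\le C\ell\,\En(g)$. Each of the $O(\ell)$ bead vertices then satisfies $(g_v-\bar g)^2\le C\ell\,\En(g)$. Hence $\|g\|_2^2\le C\ell^2\En(g)$ whenever $g$ is orthogonal to the constants. The second eigenvalue is thus at most $\dv-1/(C\ell^2)$.

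For the least eigenvalue, let $\En^+(g)$ be the sum over the edges of $\Gamma$ of the squared sum of the two end values. Each bead is connected and contains a triangle. So the squared norm of $g$ on the beads, and then at $v'$ and $v''$, is at most $C\En^+(g)$. This again controls the term of the deleted edge, and the gap of $\Gamma_0$ gives $\|g\|_2^2\le C\En^+(g)$. The least eigenvalue is thus at least $-\dv+1/C$.

Therefore $\Gamma$ has gap $\gamma=\Omega(n^{-2z})$. Since $(a/n)^\beta=\Theta(n^{-y})$ and $2z<y<\chi+z$, the hypotheses of Theorem~\ref{thmT} hold for some $\eta>0$.

\end{document}
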